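# WAVELET ESTIMATION UNDER UNKNOWN SERIAL CORRELATION: ZEROS OF THE CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet shrinkage is studied for regression whose noise is a linear process. The law of the innovations is given. The filter is known only to lie in a class of invertible filters with bounded variance and regular spectral density. The signal is an arbitrary vector, and the wavelets are Haar's or their piecewise polynomial analogues. We ask for an estimator that is consistent whenever the ideal risk and the largest coefficient variance are $o(n)$. For every innovation law with finite variance, this is possible if and only if the characteristic function has a simple real zero. Under a Weibull-type tail bound, such a zero yields an oracle inequality with logarithmic factors, while every infinitely divisible law forces the loss of a power of $n$. For bounded signals and tail exponent greater than one, the oracle inequality is attainable if and only if the law is not normal.

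## 1. INTRODUCTION

Consider the observations

$$y_i=f_i+X_i,\qquad X_i=\sum_{k\ge0}h_kZ_{i-k},\qquad i=1,\dots,n=2^J. \tag{1}$$

Here $h_0=1$, and the $Z_i$ are i.i.d. with a given law $P$ having mean zero, variance one and characteristic function $\varphi$. The signal $f\in\mathbb R^n$ and the real filter $h$ are unknown. Wavelet shrinkage expands $y$ in an orthonormal basis, thresholds the coefficients and transforms back. Its benchmark, due to Donoho and Johnstone [7], is the ideal risk

$$R(f,h)=\sum\min(\theta^2,\sigma^2).$$

The sum runs over the basis, $\theta$ is a coefficient of $f$, and $\sigma^2$ is the variance of the same coefficient of $X$. For white Gaussian noise, thresholding comes within a logarithmic factor of this benchmark for every $f\in\mathbb R^n$, up to the variance of one coefficient.

Wu [20] proposed an extension to i.i.d. noise with tails of type $e^{-Ax^\beta}$, with the factor $(\log n)^{2/\beta}$. Non-Gaussian noise is also treated by Averkamp and Houdré [2] and Neumann and Leucht [18]. Section 5 of [20] raises three further matters: data driven thresholds, correlated non-Gaussian noise, and the relation between ideal and minimax risk for an arbitrary noise law. We take these up together. No result of [20] is needed in the proofs.

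Johnstone and Silverman [11] proved the oracle inequality for correlated Gaussian noise with known coefficient variances. When the variances are unknown, a level full of large coefficients may be signal or noise. This is the familiar confounding of trend and correlation [19]. Existing methods avoid it by assuming smoothness of the trend or a given form of dependence; see [4, 5, 13]. Higher order spectra identify features of a non-Gaussian linear process that covariances cannot [9, 15], so one might expect any non-Gaussian law to remove the confounding. We show that this is false for arbitrary signals, and we find the exact condition.

**The filters.** Put $H(z)=\sum h_kz^k$ and $S(\omega)=|H(e^{i\omega})|^2$. Let $\mathcal H_K$ consist of the filters satisfying the following conditions.

* **(H1)** $\sum h_k^2\le K$ and $\int_{-\pi}^{\pi}\log S=0$. The latter says that the $Z_i$ are the one-step prediction errors.
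* **(H2)** For $0<\omega\le\omega'\le\pi$,
$$K^{-1}(\omega'/\omega)^{-3+1/K}\le S(\omega')/S(\omega)\le K(\omega'/\omega)^{1-1/K}.$$
* **(H3)** $S$ is continuously differentiable on $(0,\pi]$ and $|\omega S'(\omega)|\le KS(\omega)$.

Every causal invertible ARMA filter, and every fractional ARIMA filter built from one with $|d|<1/2$, lies in some $\mathcal H_K$. Throughout, $K$ is known and exceeds a sufficiently large absolute constant.

**The wavelets.** Fix a power of two $r$. Let $\mathcal V_m$ be the space of vectors that are polynomials of degree less than $r$ on each block $(km,(k+1)m]$. For $m=2r,4r,\dots,n$, choose an orthonormal basis of the vectors in $\mathcal V_{m/2}\ominus\mathcal V_m$ supported on $(0,m]$. Each such vector $\psi$, with its $N=n/m$ translates, forms a *level* of scale $m$. An orthonormal basis of $\mathcal V_n$ supplies $r$ more levels with $N=1$. This is the discrete form of Alpert's basis [1], and $r=1$ gives the Haar basis.

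All noise coefficients of a level have the same variance $\sigma_\psi^2$. Put $\sigma_*=\max_\psi\sigma_\psi$.

**Theorem 1.** *Let $P$ be any law with mean zero and variance one, and define*

$$\mathcal M_n(\delta)=\inf_{\hat f}\ \sup\Big\{n^{-1}E\|\hat f-f\|^2:\ f\in\mathbb R^n,\ h\in\mathcal H_K,\ R(f,h)+\sigma_*^2\le\delta n\Big\}.$$

*(a) If $\varphi(\zeta)=0$ and $\varphi'(\zeta)\ne0$ for some real $\zeta$, then $\lim_{\delta\downarrow0}\limsup_n\mathcal M_n(\delta)=0$.*

*(b) Otherwise there is $c>0$ such that $\liminf_n\mathcal M_n(\delta)\ge c$ for every $\delta>0$.*

If $h$ were known, the conclusion of (a) would hold for every $P$. With $h$ unknown, it holds for the uniform law, the symmetric two-point law, and the sum of independent normal and uniform variables. It fails for the normal, centered gamma and double exponential laws. It also fails for the symmetric triangular law, whose zeros are double.

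For quantitative results we use a tail bound of the kind considered in [20]:

$$P(|Z|>x)\le A'e^{-Ax^\beta},\qquad x>0,\quad A,A',\beta>0. \tag{2}$$

The oracle inequality in question is

$$E\|\hat f-f\|^2\le C(\log n)^{\max(1,2/\beta)}\big\{R(f,h)+\sigma_*^2\log n\big\}. \tag{3}$$

**Theorem 2.** *Assume (2).*

*(a) If $\varphi$ has a simple real zero, a soft threshold estimator with data driven thresholds satisfies (3) for all $f\in\mathbb R^n$ and $h\in\mathcal H_K$.*

*(b) Suppose that $\varphi$ has no real zero and that the first three derivatives of $\log\varphi$ grow at most polynomially. Then, for some $c>0$ and all large $n$,*

$$\inf_{\hat f}\ \sup_{f\in\mathbb R^n,\,h\in\mathcal H_K}\frac{E\|\hat f-f\|^2}{R(f,h)+\sigma_*^2\log n}\ge n^c .$$

By the Lévy–Khintchine formula, (b) covers every infinitely divisible law satisfying (2). When the signal is bounded, complex zeros can be used as well.

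**Theorem 3.** *Assume (2) with $\beta>1$. There is an estimator satisfying (3) for all $h\in\mathcal H_K$ and all $f$ with $\max_i|f_i|\le K$ if and only if $P$ is not normal.*

The role of a zero is as follows. If $\varphi(\zeta)=0$, then $\exp\{i\zeta(y_i-\hat y_i)\}$ is a martingale difference for every signal, every filter and every predictor $\hat y_i$ based on the past. If the zero is simple and the predictor is good, this sequence is also correlated with $Z_i$. It therefore responds to noise and to no signal. Without a simple zero, a signal of small ideal risk can imitate the dependence between the coarse and fine scales of the noise.

Some ingredients have precedents. Zeros of $\varphi$ give bounded unbiased estimators of zero in a location family [8]. Moment conditions that exist only for non-Gaussian noise appear in [17]. Lemma 4 below is an elementary form of spectral synthesis in the spirit of Beurling and Pollard [12].

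Section 2 develops the probabilistic tools. Section 3 treats a deterministic recovery problem, and Section 4 combines the two to prove the upper bounds. Section 5 is a discussion, and the lower bounds are proved in the appendix. Unless stated otherwise, the positive constants $c,C$ depend only on $P,K$ and the basis.

## 2. LINEAR PROCESSES AND ZEROS

### 2.1. The filter class

Write the coefficients of a level as $Y_k=\theta_k+\xi_k$, $0\le k<N$. Then

$$\xi_k=\sum_iw_{i-km}Z_i,\qquad w_i=\sum_lh_l\psi_{i+l},\qquad \sigma^2=\sigma_\psi^2=\|w\|^2\le Km.$$

By Parseval's identity, $\sum_\psi N\sigma_\psi^2=n\operatorname{Var}X_0\in[n,Kn]$. In particular $\sigma_*\ge1$.

For a level outside $\mathcal V_n$, the vector $\psi$ sums to zero, and its maximum and total variation are at most $Cm^{-1/2}$. Its Fourier transform therefore satisfies

$$|\hat\psi(\omega)|^2\le C\min\{m^3\omega^2,\ (m\omega^2)^{-1}\}. \tag{4}$$

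**Lemma 1.** *For each level outside $\mathcal V_n$ there is $x\in[1,2]$, not depending on $h$, such that the sequence $\chi_i=m^{-1/2}e^{x(i-m)/m}1_{\{i\le m\}}$ satisfies, for all $h\in\mathcal H_K$,*

$$\sigma^2\le CS(1/m),\qquad |\langle\chi,w\rangle|\ge c_0\sigma .$$

*Here $c_0>0$ depends only on $K$ and $r$.*

*Proof.* The first bound follows by integrating (4) against (H2). Next,

$$\langle\chi,w\rangle=H(e^{-x/m})\cdot m^{-1/2}\sum_j\psi_je^{x(j-m)/m}.$$

For fixed $m$, the second factor cannot vanish for all $x\in[1,2]$. As $m\to\infty$, its subsequential limits are Laplace transforms of nonzero piecewise polynomials, which cannot vanish on $[1,2]$ either. By compactness, $x$ can be chosen so that this factor has modulus at least $c$.

By (H1), $H$ is outer, so $\log|H(e^{-x/m})|^2$ is the Poisson integral of $\log S$; see [10]. The Poisson kernel is at most $Cm/(1+m^2\omega^2)$, and (H2) gives

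$$\log S(\omega)\ge\log S(1/m)-\log K-3\big|\log|m\omega|\big|.$$

Hence $|H(e^{-x/m})|^2\ge cS(1/m)\ge c'\sigma^2$. □

**Lemma 2.** *(i) $\sum_k|h_k-h_{k-1}|\le C$ on $\mathcal H_K$.*

*(ii) For every $\eta'>0$ there is a finite set $\mathcal A$ of real filters $a=(1,a_1,\dots,a_q)$, each annihilating polynomials of degree less than $r$, such that every $h\in\mathcal H_K$ has $\|a*h\|^2<1+\eta'$ for some $a\in\mathcal A$.*

*Proof.* Conditions (H1) and (H2) give $|\log S(\omega)|\le C+3\log(\pi/|\omega|)$.

(i) By (H3), $(1-e^{i\omega})\log S(\omega)$ is absolutely continuous on the circle, with derivative bounded in $L^2$. The Taylor coefficients of $\log H$ are the Fourier coefficients of $\log S$ of positive index. Thus $\log H$ and $((1-z)\log H)'$ are bounded in the Hardy space $H^2$, and so is their sum $(1-z)H'/H$. It follows that

$$((1-z)H)'=H\cdot\{(1-z)H'/H-1\}$$

is bounded in the Hardy space $H^1$. Now apply Hardy's inequality $\sum|g_k|/(k+1)\le\pi\|\sum g_kz^k\|_{H^1}$; see [10].

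(ii) The measures $S\,d\omega/2\pi$ have weakly compact closure. By (H3), the Arzelà–Ascoli theorem and dominated convergence, each $\mu$ in the closure is an atom at zero plus a measure $S_\mu\,d\omega/2\pi$ with $\int\log S_\mu=0$.

Szegő's theorem [10] states that the infimum of $\int|B(e^{i\omega})|^2g\,d\omega/2\pi$ over polynomials with $B(0)=1$ is $\exp\int\log g\,d\omega/2\pi$. Apply it to the even function $g=|1-e^{i\omega}|^{2r}S_\mu$. We obtain a real polynomial $a(z)=(1-z)^rB(z)$ with $\int|a|^2d\mu<1+\eta'$. This inequality defines a weakly open set of measures, and finitely many such sets cover the closure. □

### 2.2. Laws with a zero

Let $M(z)=Ee^{zZ}$. We treat two cases together.

* **Case I.** $\varphi$ has a simple real zero $\zeta$, and $f$ is arbitrary. Put $z=i\zeta$ and $p=1$.
* **Case II.** $M$ is entire and has a complex zero $z$ of order $p$, and $\max|f_i|\le K$.

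Define $\Phi(u)=u^{p-1}e^{zu}/E(Z^pe^{zZ})$. This function is bounded in Case I. In both cases the binomial formula gives

$$E\,\Phi(Z+d)=0,\qquad E\,Z\Phi(Z+d)=e^{zd}\qquad\text{for all real } d. \tag{5}$$

Given $\mathcal A$ as in Lemma 2 and $a\in\mathcal A$, let $W_i=W_i^a=\Phi((a*y)_i)$ for $q<i\le n$, and $W_i=0$ otherwise. Let $\mathcal F_i$ be generated by $Z_j$, $j\le i$, and put $u_i=E(Z_iW_i\mid\mathcal F_{i-1})$.

**Lemma 3.** *For each $\eta>0$ the set $\mathcal A$ can be chosen so that the following hold, with constants depending also on $\eta$.*

*(i) Each $(W_i^a)$ is a martingale difference sequence. With probability at least $1-C/n$,*

$$\sum_i\big\{|W_i^a|^2+E(|W_i^a|^2\mid\mathcal F_{i-1})\big\}\le Cn\quad\text{for all }a\in\mathcal A. \tag{6}$$

*(ii) For every deterministic real array $(A_{ij})$,*

$$E\Big|\sum_{i,j}A_{ij}W_iZ_j-\sum_iA_{ii}u_i\Big|^2+E\Big|\sum_{i\ne j}A_{ij}W_i\overline W_j\Big|^2\le C\sum_{i,j}A_{ij}^2 .$$

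*(iii) There is $c_1>0$ such that, if $R(f,h)\le c_1n$, some $a\in\mathcal A$ satisfies*

$$\Pr\Big\{\sum_{q<i\le n}|u_i-1|^2>\eta n\Big\}\le C/n .$$

*Proof.* Write $(a*y)_i=Z_i+d_i+(a*f)_i$, where $d_i=\sum_{k\ge1}(a*h)_kZ_{i-k}$ is $\mathcal F_{i-1}$-measurable. By (5), $W_i$ is a martingale difference and $u_i=\exp\{zd_i+z(a*f)_i\}$ for $q<i\le n$.

Lemma 2(i) gives $\|a*h\|_1\le C$. In Case II, Jensen's inequality then bounds every exponential moment of $d_i$, and hence every moment of $W_i$.

We shall use one variance bound. Let $U_i$ be $d_i$ or $Z_i+d_i$. Let $g_i$ be functions with $|g_i'|\le C$ in Case I, or $|g_i'(u)|\le Ce^{C|u|}$ in Case II. Resampling $Z_j$ changes $g_i(U_i)$ by at most $C|(a*h)_{i-j}|$ in $L^2$. The Efron–Stein inequality gives

$$\operatorname{Var}\sum_{q<i\le n}g_i(U_i)\le C\sum_j\Big(\sum_{q<i\le n}|(a*h)_{i-j}|\Big)^2\le Cn. \tag{7}$$

(i) In Case I, (6) always holds. In Case II its summands are at most $C\cosh(C(Z_i+d_i))+C\cosh(Cd_i)$, so (7) and Chebyshev's inequality apply.

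(ii) Split the sums into the parts $j<i$, $j>i$ and, for the first sum, $j=i$. The diagonal terms $W_iZ_i-u_i$ are martingale differences with bounded second moments. Each off-diagonal part is a martingale in its larger index. An increment is a product of one martingale difference and a linear combination of earlier ones. Its second moment is at most $C$ times the sum of the squared coefficients. In Case I this follows from the boundedness of $W$ and the independence of the $Z_j$. In Case II it follows from the Cauchy–Schwarz and Burkholder inequalities.

(iii) Choose $a$ with $Ed_i^2<\eta'\le1$. We have

$$E|u_i-1|^2\le2E|e^{zd_i}-1|^2+C\min\{1,(a*f)_i^2\}.$$

The first term is at most $C'\eta'$, with $C'$ independent of $\mathcal A$. This is immediate in Case I. In Case II, use $|e^{zd}-1|\le|zd|e^{|zd|}$, the bound $Ed_i^4\le C\eta'^2$, and $M(s)\le e^{Cs^2}$ on bounded real intervals. Fix $\eta'$ with $C'\eta'\le\eta/4$. This fixes $\mathcal A$.

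For dyadic $m_0$, write $f=f^0+f^1+f^2$. Here $f^0\in\mathcal V_{m_0}$, the part $f^1$ collects the terms of scale at most $m_0$ with $|\theta|>\sigma$, and $\|f^2\|^2\le R(f,h)$. The sequence $a*f^0$ vanishes at all but $qn/m_0$ indices.

At scales up to $m_0$ we have $\sigma\ge c(m_0)>0$, because the last nonzero entry of $w$ equals that of $\psi$. Hence $a*f^1$ vanishes at all but $C(m_0)R(f,h)$ indices. Therefore

$$\sum_{q<i\le n}\min\{1,(a*f)_i^2\}\le qn/m_0+C(m_0)R(f,h).$$

Choose $m_0$ large and then $c_1$ small, so that $E\sum|u_i-1|^2\le\eta n/2$. Apply (7) and Chebyshev's inequality. The values $n<m_0$ are absorbed in $C$. □

### 2.3. Laws without a simple zero

Let $\nu_\gamma$ be the Cauchy density with scale $\gamma$, and write $\hat k(\omega)=\int e^{i\omega x}k(x)\,dx$.

**Lemma 4.** *Suppose that $\varphi$ has no simple real zero. For every $\eta\in(0,1/2]$ there are $\gamma\in(0,\eta]$, $b\ge1$ and a real function $k$ with*

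$$|k|\le b\nu_\gamma,\qquad|\hat k(\omega)|\le b\gamma|\omega|,$$

*such that $g=(k*P)/(\nu_\gamma*P)$ satisfies*

$$E\{g(Z+e)-Z\}^2\le\eta^2,$$

*where $e\sim\nu_\gamma$ is independent of $Z$. Under the assumptions of Theorem 2(b), one can take $b\le C\eta^{-C}$.*

*Proof.* Compare $E(Z\mid Z+e)$ with $Z+e$ truncated to $[-\gamma^{-1/2},\gamma^{-1/2}]$. This gives

$$\|E(Z\mid Z+e)-Z\|_2\le\|(|Z|-\gamma^{-1/2})_+\|_2+C\gamma^{1/4}.$$

Choose $\gamma\le\eta$ so that the right side is at most $\eta/2$.

We have $E(Z\mid Z+e=x)=v(x)/(\nu_\gamma*P)(x)$, where $\hat v(\omega)=-i\varphi'(\omega)e^{-\gamma|\omega|}$. Since $P$ has finite variance, $\hat v$ belongs to the Sobolev space $W^{1,2}(\mathbb R)$. By hypothesis it vanishes on the closed set $\mathcal Z=\{0\}\cup\{\varphi=0\}$.

Such a function is a $W^{1,2}$-limit of functions $u\in C_c^\infty(\mathbb R\setminus\mathcal Z)$. Indeed, its restriction to each complementary interval has zero boundary values, and its derivative vanishes almost everywhere on $\mathcal Z$. By symmetrizing, we may assume $u(-\omega)=\overline{u(\omega)}$.

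Define $k$ by $\hat k=u/\varphi$. This transform is $C^2$, has compact support and vanishes at zero. So $k$ is real and satisfies both bounds for some $b$. Since $(\nu_\gamma*P)(x)\ge c\gamma/(1+x^2)$, Plancherel's identity gives

$$E\{g(Z+e)-E(Z\mid Z+e)\}^2=\int\frac{(k*P-v)^2}{\nu_\gamma*P}\le\frac C\gamma\|u-\hat v\|_{W^{1,2}}^2 .$$

A suitable $u$ makes this at most $\eta^2/4$.

Under the assumptions of Theorem 2(b), the third moment is finite, so $\gamma=c\eta^4$ suffices. Take $\hat k=-i(\log\varphi)'e^{-\gamma|\omega|}$, so that $k*P=v$ exactly. Because $(\log\varphi)'(0)=0$, the derivative $\hat k'$ is absolutely continuous. The norms $\|\hat k\|_1$, $\|\hat k'\|_\infty$ and $\|\hat k''\|_1$ are at most $C\gamma^{-C}$. Thus $|k(x)|\le C\gamma^{-C}/(1+x^2)$, and $b\le C\eta^{-C}$. □

The next lemma shows that a block sum of innovations can be exchanged with a variable that belongs to the signal.

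Take $\eta,\gamma,b,k,g$ as in Lemma 4, and an integer $\ell$ with $b^3\ell^{-1/6}\le\eta$. Let $G^\circ$ be standard normal, and put $\tilde G=G^\circ1\{|G^\circ|\le\ell^{1/12}\}$. Given $G^\circ$, let $e_1,\dots,e_\ell$ be i.i.d. with density $\nu_\gamma+\ell^{-1/2}\tilde Gk$. Let $Z_1,\dots,Z_\ell$ be independent of all these variables. Put

$$U=(Z_i+e_i)_{i\le\ell},\qquad G=\ell^{-1/2}\sum_{i\le\ell} Z_i.$$

**Lemma 5.** *There is a function $G'$ of $(U,G^\circ)$ such that $E|G'-G|\le C\eta$, and the laws of $(U,G')$ and $(U,G^\circ)$ differ by at most $C\eta$ in total variation.*

*Proof.* Put

$$\Delta=\ell^{-1/2}\sum g(U_i),\qquad \hat I=\ell^{-1}\sum g(U_i)^2,\qquad G'=\frac{2\Delta}{1+\hat I}-G^\circ .$$

Let $I=Eg(Z+e)^2$ with $e\sim\nu_\gamma$. Then $|I-1|\le3\eta$, and also $|g|\le b$.

Given $G^\circ$, the density of $U_i$ is $(\nu_\gamma*P)(1+\ell^{-1/2}\tilde Gg)$. It follows that $\Delta-G$ has conditional mean $I\tilde G$ and conditional variance at most $2\eta^2$. Likewise, $\hat I$ has conditional mean $I+O(b^3\ell^{-5/12})$ and conditional variance at most $b^4/\ell$. Hence

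$$\|\Delta-G-G^\circ\|_2+\|\hat I-1\|_2\le C\eta .$$

Since $|G'-G|\le|\hat I-1||\Delta|+|\Delta-G-G^\circ|$, the first assertion follows. Also $E(G')^2\le C$.

For $|x|\le\ell^{1/12}$, the density of $(U,G^\circ)$ at $G^\circ=x$ is a function of $U$ times

$$\exp\{x\Delta-x^2(1+\hat I)/2+O(b^3\ell^{-1/4})\}.$$

The reflection $x\mapsto2\Delta/(1+\hat I)-x$ preserves Lebesgue measure and the quadratic in this exponent. The total variation distance is therefore at most

$$\Pr\{\max(|G^\circ|,|G'|)>\ell^{1/12}\}+Cb^3\ell^{-1/4}\le C\eta. \qquad□$$

## 3. RISK BOUNDS IN DETERMINISTIC RECOVERY

Let $Y=\theta+\xi$ be vectors in $\mathbb R^N$, and write $|v|_N^2=N^{-1}\sum|v_k|^2$. Put $[x]_\lambda=\max\{-\lambda,\min(x,\lambda)\}$. Soft thresholding is the map $T_\lambda(x)=x-[x]_\lambda$. Both maps act coordinatewise. The following lemma extends the optimal recovery bound of Donoho [6], used in [20], to noise that may exceed the threshold.

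**Lemma 6.** $\displaystyle\|T_\lambda(Y)-\theta\|^2\le2\sum_k\min(\theta_k^2,4\lambda^2)+2\sum_k(|\xi_k|-\lambda)_+^2 .$

*Proof.* We have $T_\lambda(Y)-\theta=T_\lambda(\xi)-([\theta+\xi]_\lambda-[\xi]_\lambda)$. The last difference is coordinatewise at most $\min(|\theta|,2\lambda)$ in modulus. □

Let $\mathcal D$ be a seminorm with $\mathcal D(v)\le|v|_N$. For $\rho,\Lambda>0$, define

$$\hat\lambda=\max\{\lambda\in[0,\Lambda]:\ \mathcal D([Y]_\lambda)\ge\rho\lambda\}. \tag{8}$$

**Lemma 7.** *(i) If $\mathcal D([\theta]_\lambda)\le\rho\lambda/2$ for all $\lambda>0$, then $\hat\lambda\le2|\xi|_N/\rho$.*

*(ii) Let $\lambda\le\Lambda$. Suppose that $\mathcal D(\xi)\ge3\rho\lambda$, and that both $|\min(|\theta|,2\lambda)|_N$ and $|T_\lambda(\xi)|_N$ are at most $\rho\lambda$. Then $\hat\lambda\ge\lambda$.*

*Proof.* For (i), use $\mathcal D([Y]_\lambda)\le\mathcal D([\theta]_\lambda)+|\xi|_N$ at $\lambda=\hat\lambda$. For (ii), the identity in the proof of Lemma 6 gives $|[Y]_\lambda-\xi|_N\le2\rho\lambda$. Hence $\mathcal D([Y]_\lambda)\ge\rho\lambda$. □

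## 4. RISK BOUNDS IN THE STATISTICAL MODEL

Assume Case I or Case II. Take $\mathcal A$ from Lemma 3 with $\eta=c_0^2/32$. For a level outside $\mathcal V_n$, take $\chi$ from Lemma 1 and set

$$V_k^a=\sum_i\chi_{i-km}W_i^a,\qquad \mathcal D(v)=\max_{a\in\mathcal A}\frac{|N^{-1}\sum_kv_kV_k^a|}{1+|V^a|_N}.$$

This seminorm is computed from the data without knowledge of $f$ or $h$, and $\mathcal D(v)\le|v|_N$. Summing geometric series and using the Cauchy–Schwarz inequality, we get

$$\sum_k\chi_{i-km}\le\frac2{\sqrt m},\qquad\sum_k\chi_{i-km}^2\le\frac2m,\qquad\sum_i\Big(\sum_kv_k\chi_{i-km}\Big)^2\le C\sum_kv_k^2 . \tag{9}$$

**Lemma 8.** *(i) For $0<\rho\le1$,*

$$\Pr\{\mathcal D([\theta]_\lambda)>\rho\lambda/2\text{ for some }\lambda>0\}\le C\rho^{-2}e^{-c\rho^2N}+C/n .$$

*(ii) There is a constant $\varepsilon\in(0,1)$ such that $R(f,h)\le c_1n$ implies*

$$\Pr\{\mathcal D(\xi)<3\varepsilon\sigma\}\le C/N .$$

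*Proof.* (i) The coordinates of $v(\lambda)=[\theta]_\lambda/\lambda$ have fixed signs, and their moduli decrease in $\lambda$. So for $\lambda<\lambda'$,

$$|v(\lambda)-v(\lambda')|_N^2\le|v(\lambda)|_N^2-|v(\lambda')|_N^2.$$

Since $|v(\lambda)|_N\le1$, at most $1+16\rho^{-2}$ of these deterministic vectors form a $\rho/4$-net of the family.

For $v$ in the net, $\sum_kv_kV_k^a$ is a weighted sum of the $W_i^a$, with weights at most $2m^{-1/2}$ in modulus. On the event (6), its total and predictable quadratic variations sum to at most $CN$.

The inequality of Bercu and Touati [3, Theorem 2.1] states that a real square integrable martingale $L$ starting at zero satisfies

$$\Pr\{|L_n|\ge x,\ [L]_n+\langle L\rangle_n\le y\}\le2e^{-x^2/(2y)}.$$

Apply it to the real and imaginary parts with $x=\rho N/8$. A union bound over the net and over $\mathcal A$ proves (i).

(ii) Take $a$ from Lemma 3(iii). Then

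$$\sum_k\xi_kV_k^a=\sum_{i,j}A_{ij}W_iZ_j,\qquad A_{ij}=\sum_k\chi_{i-km}w_{j-km}.$$

By (9),

$$\sum_{i,j}A_{ij}^2\le CN\sigma^2,\qquad\sum_iA_{ii}^2\le2N\sigma^2/m .$$

Also $A_{ii}=0$ for $i>n$ and $\sum_iA_{ii}=N\langle\chi,w\rangle$. The geometric decay of $\chi$ gives $|\sum_{i\le q}A_{ii}|\le C\sigma$.

With probability at least $1-C/n$, Lemma 3(iii) gives

$$\Big|\sum_{q<i\le n}A_{ii}(u_i-1)\Big|\le(2N\sigma^2/m)^{1/2}(\eta n)^{1/2}=c_0N\sigma/4 .$$

Combine this with Lemma 1, Lemma 3(ii) and Chebyshev's inequality. We obtain $|N^{-1}\sum\xi_kV_k^a|\ge c_0\sigma/4$ outside an event of probability $C/N$. Bounded values of $N$ are absorbed in $C$.

Finally, $\sum_k|V_k^a|^2=\sum B_{ij}W_i\overline W_j$, where $B_{ij}=\sum_k\chi_{i-km}\chi_{j-km}$. By (9), $B_{ii}\le2/m$ and $\sum B_{ij}^2\le CN$. Lemma 3(i) controls the diagonal and Lemma 3(ii) controls the rest. Thus $|V^a|_N\le C$ outside an event of probability $C/N$, which proves (ii). □

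The estimator has two parameters, $t\ge1$ and $D\ge2$.

1. Compute the wavelet coefficients of $y$.
2. Keep the levels with $N<Dt^2$. On every other level apply $T_{\hat\lambda}$, where $\hat\lambda$ is given by (8) with $\rho=\varepsilon/t$ and $\Lambda=t\sqrt{Km}$.
3. Invert the transform to obtain $\hat f$.

Define

$$\tau(t)=\sup\Big\{E\big(|\textstyle\sum b_iZ_i|-t\big)_+^2:\ \sum b_i^2=1\Big\}.$$

Splitting $Z$ into a centered bounded part and a centered part of small variance shows that $\tau(t)\to0$ as $t\to\infty$. If $h$ were known, Lemma 6 with $\lambda=t\sigma$ would give risk at most $8t^2R(f,h)+2Kn\tau(t)$ for every $P$. This justifies the remark after Theorem 1.

**Theorem 4.** *In Cases I and II, for all $h\in\mathcal H_K$ and $1\le s\le t$,*

$$E\|\hat f-f\|^2\le Ct^2\Big\{R(f,h)+D\sigma_*^2+\sum_\psi\sigma_\psi^2+\log n\Big\}+Cn\big\{\tau(s)+s^2\tau(t)+t^4e^{-cD}\big\}.$$

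*Proof.* The levels that are kept contribute at most $CDt^2\sigma_*^2$. On any other level, let $R_\psi=\sum_k\min(\theta_k^2,\sigma^2)$. We bound the two sums in Lemma 6.

*The first sum.* Outside the event of Lemma 8(i), Lemma 7(i) gives $\hat\lambda\le2t|\xi|_N/\varepsilon$. We always have $N\hat\lambda^2\le t^2Kn$. Since $E|\xi|_N^2=\sigma^2$, Jensen's inequality yields

$$E\sum_k\min(\theta_k^2,4\hat\lambda^2)\le Ct^2R_\psi+Ct^2n\{t^2e^{-cN/t^2}+1/n\}.$$

Summing over levels gives at most $Ct^2\{R(f,h)+\log n\}+Cnt^4e^{-cD}$.

*The second sum.* Its expectation is at most $N\sigma^2$. If $R(f,h)>c_1n$, the total over all levels is at most $Kn\le CR(f,h)$. So suppose that $R(f,h)\le c_1n$. The levels with $\varepsilon^2N\sigma^2\le4t^2R_\psi$ contribute at most $Ct^2R(f,h)$.

On each remaining level, $|\min(|\theta|,2t\sigma)|_N\le\varepsilon\sigma$. Apply Lemma 7(ii) with $\lambda=t\sigma$. Lemma 8(ii) and Markov's inequality give

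$$\Pr\{\hat\lambda<t\sigma\}\le C/N+\tau(t)/\varepsilon^2 .$$

Moreover,

$$(|\xi_k|-\hat\lambda)_+^2\le2(|\xi_k|-s\sigma)_+^2+2s^2\sigma^2\,1\{\hat\lambda<t\sigma\}.$$

Such a level therefore contributes at most $CN\sigma^2\{\tau(s)+s^2\tau(t)\}+Cs^2\sigma^2$. Sum over levels, using $\sum N\sigma^2\le Kn$. □

*Proof of Theorem 1(a).* On the class defining $\mathcal M_n(\delta)$,

$$\sum_\psi\sigma_\psi^2\le C\sum_{m\le n\text{ dyadic}}\min(\delta n,Km)\le C\delta n\log(2+K/\delta).$$

In Theorem 4 choose $s$, then $t$, then $D$, so that the last term is an arbitrarily small multiple of $n$. Then let $n\to\infty$ and $\delta\downarrow0$. □

*Proof of Theorem 2(a) and of sufficiency in Theorem 3.* Under (2), the moment inequality for sub-Weibull sums [14] states that

$$\Big\|\sum b_iZ_i\Big\|_p\le Cp^{\max(1/2,1/\beta)}\Big(\sum b_i^2\Big)^{1/2},\qquad p\ge2.$$

Take $p=3\log n$ and $t=C(\log n)^{\max(1/2,1/\beta)}$ with $C$ large. Then $\tau(t)\le t^2n^{-3}$. Theorem 4, with $s=t$ and $D$ a large multiple of $\log n$, gives (3) in both cases.

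If $\beta>1$, then $M$ is entire of finite order. If it has no zero, Hadamard's theorem makes it the exponential of a polynomial. By Marcinkiewicz's theorem [16], the only nondegenerate laws with this property are normal. So every non-normal $P$ in Theorem 3 falls under Case II. □

## 5. DISCUSSION

**5.1. Data driven thresholds.** The vector $[Y]_\lambda$ is what soft thresholding removes. Rule (8) selects the largest threshold at which this residual is still correlated with the sequence $W$. The upper bound on $\hat\lambda$ needs no sparsity or smoothness of the signal. The median absolute coefficient of a level has no such property.

**5.2. Ideal risk and minimax risk.** The two-scenario constructions below use only white noise and one other filter. Thus, without a simple zero, one bit of uncertainty about the correlation can keep the minimax risk of order $n$ on a class whose ideal risk is an arbitrarily small multiple of $n$. For the triangular law, Theorems 1 and 3 show that a bound on the amplitude of the signal restores an oracle inequality, although the consistency property fails for arbitrary signals.

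**5.3. Limitations.** The law $P$ is given, and the constants have not been tuned for practical use. The exponent in Theorem 2(b) is not optimized. Theorem 1 covers every law with finite variance, but Theorem 2 leaves (3) undecided when $\varphi$ has only multiple zeros, or has no zeros and violates the growth condition. Piecewise polynomial wavelets are used in Lemma 3(iii) to annihilate coarse coefficients of arbitrary size; other wavelets are not covered.

## 6. APPENDIX

**Proof of Theorems 1(b) and 2(b).** Let $\delta\in(0,1)$, and let $n$ be large enough that $\alpha=(\delta n)^{-3/5}\le\delta$ and $\delta n$ exceeds a large constant. The constants below do not depend on $\delta$.

*Step 1: the filter.* Put

$$H(z)=\Big(\frac{1-\vartheta z}{1-\varrho z}\Big)^{5/4},\qquad1-\varrho=\frac1{\delta n},\qquad1-\vartheta=\alpha .$$

This function is outer, and

$$S(\omega)\asymp\Big(\frac{|\omega|+\alpha}{|\omega|+1/(\delta n)}\Big)^{5/2}.$$

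Together with logarithmic differentiation, this shows that $h\in\mathcal H_K$ once $K$ exceeds an absolute constant. We also have $\sigma_*^2\le\sup S\le C\delta n$. Lemma 1 then gives

$$\sum_\psi\sigma_\psi m^{-1/2}\le C. \tag{10}$$

The same bound holds for white noise.

Let $F=(X_i-Z_i)_{1\le i\le n}$. Its spectral density satisfies

$$|H(e^{i\omega})-1|^2\le C\min\big\{\delta n,\ (\alpha/|\omega|)^2+(\alpha/|\omega|)^{5/2}\big\}, \tag{11}$$

and is at least $c\delta n$ for $|\omega|\le1/(\delta n)$. Hence $\operatorname{Var}X_0\ge1+c$.

Since $\tau(t)\to0$, the variables $\|X\|^2/n$ are uniformly integrable. So there are $c_2,c_3>0$, depending only on $P$, such that

$$\Pr\{\|X\|\ge(1+3c_2)\sqrt n\}\ge c_3 . \tag{12}$$

*Step 2: reduction to block sums.* Let $Q$ be a power of two, and divide $\{1,\dots,n\}$ into $Q$ blocks of length $\ell=n/Q$. Replace each of $Z_1,\dots,Z_n$ by its block average, leaving the earlier innovations unchanged. This turns $F$ into

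$$\bar F=F^0+\sum_{j=1}^QG_jv_j .$$

Here $F^0$ depends only on $Z_i$, $i\le0$. The $G_j$ are the block sums divided by $\sqrt\ell$, and the vectors $v_j$ are deterministic.

Let $\Gamma$ have independent centered normal Haar coefficients, with variance $\delta nN^{-11/10}$ on a level of $N$ coefficients. Take it independent of everything else. Then $E\|\Gamma\|^2\le C\delta n$. Let $\|v\|_\Gamma^2$ be the sum of the squared Haar coefficients of $v$, each divided by the corresponding variance. Shifting $\Gamma$ by $v$ changes its law by at most $\|v\|_\Gamma$ in total variation.

By (4) and (11), a wavelet coefficient of $F$ at scale $m=n/N$ has variance at most

$$C\{(\alpha m)^2+(\alpha m)^{5/2}\}\le C\delta^{-3/2}nN^{-11/5}. \tag{13}$$

If $\Pi$ denotes the block averaging above, then every $x\in\ell^2(\mathbb Z)$ satisfies

$$\|x-\Pi x\|^2\le\max_{0\le j<\ell}\|x-x(\cdot-j)\|^2\le C\int_{-\pi}^{\pi}(\ell|\omega|)^{1/20}|\hat x(\omega)|^2d\omega .$$

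So the corresponding coefficient of $F-\bar F$ obeys (13) with the extra factor $(N/Q)^{1/20}$. For the constant Haar vector, both final bounds hold with $N=1$. To see this, use the bound $C\delta n$ in (11) and $|\hat\psi|^2\le C\min\{n,(n\omega^2)^{-1}\}$.

Summing over dyadic $N$ gives

$$\|v_j\|_\Gamma^2\le E\|F\|_\Gamma^2\le C\delta^{-5/2},\qquad E\|F-\bar F\|_\Gamma^2\le C\delta^{-5/2}Q^{-1/20}. \tag{14}$$

*Step 3: two scenarios.* Choose $\eta\le\min(\delta,1/2)$, take $\gamma,b,k$ from Lemma 4, and suppose that

$$b^3(n/Q)^{-1/6}\le\eta . \tag{15}$$

Perform the construction of Lemma 5 independently on each block. It produces a vector $e\in\mathbb R^n$ and variables $G_j^\circ,G_j'$. Consider two scenarios.

* **Scenario A.** The noise is white, and $f=e+\Gamma+F^0+\sum_jG_j^\circ v_j$.
* **Scenario B.** The filter is $h$, and $f=e+\Gamma$.

In each scenario the signal is independent of the noise vector. The observations are

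$$y^A=Z+e+\Gamma+F^0+\sum_jG_j^\circ v_j,\qquad y^B=Z+e+\Gamma+F .$$

By Lemma 5, replacing every $G_j^\circ$ by $G_j'$ changes the law of $y^A$ by at most $CQ\eta$. The resulting vector differs from $y^B$ by

$$\sum_j(G_j'-G_j)v_j-(F-\bar F).$$

Condition on everything except $\Gamma$, and use (14) and Lemma 5. We obtain

$$d_{TV}(y^A,y^B)\le C\delta^{-5/4}\{Q^{-1/40}+Q\eta\}.$$

Choose $Q\asymp\delta^{-50}$ large enough, and then $\eta\asymp\delta^{5/4}/Q$ small enough, that this distance is at most $c_3/8$.

*Step 4: the ideal risks.* Given the $G_j^\circ$, the $e_i$ are independent. By Lemma 4 and (15), their characteristic functions $\varphi_i$ satisfy $|1-\varphi_i(u)|\le2\gamma|u|$.

Use the inequalities $\min(1,x^2)\le C\int_0^1(1-\cos ux)\,du$ and $|1-\prod\varphi_i|\le\sum|1-\varphi_i|$. For a coefficient $\theta$ of $e$ at scale $m$, they give

$$E\min(\theta^2,\sigma^2)\le C\gamma\sigma\|\psi\|_1\le C\gamma\sigma\sqrt m .$$

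By (10), the expected ideal risk of $e$ is at most $C\gamma n\le C\delta n$ under either filter. That of $\Gamma$ is at most $E\|\Gamma\|^2\le C\delta n$.

The covariance of $F^0+\sum G_j^\circ v_j$ is dominated by that of $F$. By the first bound in (13), its expected ideal risk under white noise is at most

$$r+C\sum_{m\text{ dyadic}}\frac nm\min\{1,(\alpha m)^2\}\le C\alpha n\le C\delta n .$$

The square root of the ideal risk is subadditive in $f$. By Markov's inequality there is a constant $C_1$ such that, in each scenario,

$$R(f,h)+\sigma_*^2\le C_1\delta n$$

with probability at least $1-c_3/8$.

*Step 5: conclusion.* For any estimator, consider the observable event

$$\mathcal E=\{\|y-\hat f\|\ge(1+2c_2)\sqrt n\}.$$

Let $p_A,p_B$ be the probabilities of $\|\hat f-f\|>c_2\sqrt n$ in the two scenarios. The law of large numbers gives $\Pr_A(\mathcal E)\le p_A+o(1)$. By (12), $\Pr_B(\mathcal E)\ge c_3-p_B$. Step 3 therefore yields $p_A+p_B\ge3c_3/4$ for large $n$.

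Remove the exceptional events of Step 4 and apply Markov's inequality. This gives

$$\mathcal M_n(C_1\delta)\ge c_2^2c_3/4 . \tag{16}$$

For fixed $\delta$, condition (15) holds for all large $n$. This proves Theorem 1(b).

Under the assumptions of Theorem 2(b), the quantities $Q$, $1/\eta$ and $b$ are at most $C\delta^{-C}$. All the conditions above then hold for $\delta=n^{-c'}$, with $c'>0$ small and $n$ large. By (16), the ratio in Theorem 2(b) is at least $cn^{c'}/\log n$. □

**Proof of necessity in Theorem 3.** Let $P$ be normal. Take $H(z)=(1-\vartheta z)/(1-\varrho z)$, with $1-\varrho=n^{-3/4}$ and $1-\vartheta=n^{-1/2}$. For large $n$ this filter lies in $\mathcal H_K$, and $\sigma_*^2\le S(0)=n^{1/2}$. Direct calculation gives

$$S(\omega)=\frac\vartheta\varrho+\frac{a_n}{|1-\varrho e^{i\omega}|^2},\qquad a_n=\frac{(\varrho-\vartheta)(1-\varrho\vartheta)}\varrho\sim\frac1n .$$

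Let $F$ be an independent stationary Gaussian process whose spectral density is the second term. Let $e$ be independent white Gaussian noise of variance $1-\vartheta/\varrho\le n^{-1/2}$. Then $e+X$ and $F+Z$ have the same law.

Both signals $e$ and $F$ are bounded by $K$ with probability tending to one. We have $R(e,h)\le\|e\|^2=O_P(n^{1/2})$. By (4), the expected ideal risk of $F$ under white noise is at most

$$r+C\sum_{m\text{ dyadic}}\frac nm\min(1,m^2/n)\le Cn^{1/2}.$$

Suppose that (3) held. The first scenario would give $\|\hat f\|^2=O_P(n^{0.6})$, and the second would give $\|\hat f-F\|^2=O_P(n^{0.6})$. The law of $\hat f$ is the same in both, so $\|F\|^2=O_P(n^{0.6})$.

But $E\|F\|^2\sim n^{3/4}/2$. By the Paley–Zygmund inequality, $\|F\|^2\ge n^{3/4}/5$ with probability bounded away from zero. This is a contradiction. □

## REFERENCES

[1] Alpert, B.K. (1993) A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246–262.

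[2] Averkamp, R. and Houdré, C. (2003, 2005) Wavelet thresholding for non-necessarily Gaussian noise: idealism; functionality. *Ann. Statist.* **31**, 110–151; **33**, 2164–2193.

[3] Bercu, B. and Touati, A. (2008) Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18**, 1848–1869.

[4] Caron, E., Dedecker, J. and Michel, B. (2021) Gaussian linear model selection in a dependent context. arXiv:2005.01058.

[5] Chan, K.W. (2021) Optimal difference-based variance estimators in time series: a general framework. arXiv:2112.15003.

[6] Donoho, D.L. (1995) De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41**, 613–627.

[7] Donoho, D.L. and Johnstone, I.M. (1994) Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[8] Ghosh, J.K. and Singh, R. (1966) Unbiased estimation of location and scale parameters. *Ann. Math. Statist.* **37**, 1671–1675.

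[9] Giannakis, G.B. and Delopoulos, A.N. (1990) Nonparametric estimation of autocorrelation and spectra using cumulants and polyspectra. *Proc. SPIE* **1348**.

[10] Hoffman, K. (1962) *Banach Spaces of Analytic Functions.* Prentice-Hall.

[11] Johnstone, I.M. and Silverman, B.W. (1997) Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. B* **59**, 319–351.

[12] Kahane, J.-P. (1970) *Séries de Fourier absolument convergentes.* Springer.

[13] Krivobokova, T., Serra, P., Rosales, F. and Klockmann, K. (2018) Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948.

[14] Kuchibhotla, A.K. and Chakrabortty, A. (2022) Moving beyond sub-Gaussianity in high-dimensional statistics. *Inf. Inference* **11**, 1389–1456.

[15] Lii, K.S. and Rosenblatt, M. (1982) Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes. *Ann. Statist.* **10**, 1195–1208.

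[16] Lukacs, E. (1970) *Characteristic Functions*, 2nd ed. Griffin.

[17] Mackey, L., Syrgkanis, V. and Zadik, I. (2018) Orthogonal machine learning: power and limitations. *Proc. 35th ICML*.

[18] Neumann, M.H. and Leucht, A. (2025) Trend estimation for time series with polynomial-tailed noise. arXiv:2502.08280.

[19] Opsomer, J., Wang, Y. and Yang, Y. (2001) Nonparametric regression with correlated errors. *Statist. Sci.* **16**, 134–153.

[20] Wu, Y. (1999) Wavelet estimation for nonparametric regression: beyond Gaussian noise II. Technical Report 99-03, Department of Statistics, Purdue University.
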